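# A SHORT PROOF OF THE TWO-STAGE RATE FOR FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Running FedAvg and then switching to accelerated minibatch SGD is known to give a nearly optimal communication cost on smooth, strongly convex federated problems. The existing proof imports a bound on client drift, a perturbed-iterate analysis of FedAvg, and a Lyapunov inequality for the accelerated method. We prove the same theorem from the definitions of smoothness and strong convexity, without bounding client drift. One inequality for a gradient step handles both stages, and heterogeneity enters once, in a completed square. This gives FedAvg an error of order $1/R$ after $R$ rounds, where the original proof needs order $1/R^2$. The missing factor is already contained in the contraction factor of the accelerated method. We keep the algorithm, the assumptions and the exponent of the original result, make all constants explicit, and remove one of its noise terms.

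## 1 INTRODUCTION

Federated learning asks $N$ clients, coordinated by a server, to solve

$$\min_x\Big[F(x)=\frac1N\sum_{i=1}^N F_i(x)\Big],\tag{1}$$

where only client $i$ can sample gradients of $F_i$. Each client draws $K$ stochastic gradients per communication round, and rounds are the scarce resource. How much can be achieved between rounds depends on the *heterogeneity* of the clients, measured by a number $\zeta$ such that

$$\frac1N\sum_{i=1}^N\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2\qquad\text{for all }x.\tag{2}$$

Anonymous (2021), which we call the *original paper*, combines two methods. It runs FedAvg (McMahan et al., 2017) and passes the output to Nesterov's accelerated method with minibatch stochastic gradients (ASG). Its main theorem (Theorem 2 there, stated formally as Theorem 5) bounds the expected suboptimality, for large enough $K$, by

$$\tilde{\mathcal O}\Big(\frac{\beta\zeta^2}{\mu^2R^2}\exp\Big(-\frac R{\sqrt\kappa}\Big)+\frac{\sigma^2}{\mu NKR}+\frac{\beta\sigma^2}{\mu^2NKR^3}\Big).\tag{3}$$

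Here the $F_i$ are $\beta$-smooth and $\mu$-strongly convex, $\kappa=\beta/\mu$, the gradient variance is at most $\sigma^2$, and each stage lasts $R$ rounds. When $\zeta$ is comparable to the heterogeneity at the optimum, Eq. (3) is close to the lower bound of Woodworth et al. (2020).

The original proof multiplies two imported estimates. The factor $\beta\zeta^2/(\mu^2R^2)$ is the FedAvg rate of Gorbunov et al. (2020), which requires tracking how far the clients drift apart within a round. The exponential comes from a Lyapunov inequality of Aybat et al. (2019).

**This Work.** We observe that the theorem does not need this FedAvg rate. The accelerated method contracts by $1-1/\sqrt\kappa$ per round, and

$$\Big(1-\frac1{\sqrt\kappa}\Big)^R\le\min\Big\{1,\frac\kappa R\Big\}\exp\Big(-\frac R{\sqrt\kappa}\Big).\tag{4}$$

So it suffices for FedAvg to reduce the error due to heterogeneity to $\tilde{\mathcal O}(\zeta^2/(\mu R))$. That bound can be proved by analyzing each client separately on its own objective and then averaging.

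**Contributions.** We give a self-contained proof of Eq. (3) that has no drift lemma, no perturbed-iterate recursion and no matrix inequality, and that invokes no outside result. It shows that the third term of Eq. (3) can be deleted, and it gives an explicit threshold for $K$. The individual inequalities have precedents, credited in § 2.1. Our contribution is the reduction through Eq. (4) and the short argument that it makes possible.

## 2 MODEL AND RELATED WORK

We work in the model of the original paper. All clients take part in every round. Their objectives are smooth and strongly convex (Assumption 1) and satisfy Eq. (2) (Assumption 2). Stochastic gradients are unbiased with bounded variance (Assumption 3), and the initial suboptimality is at most $\Delta$ (Assumption 4). We write $x^*$ for the minimizer of $F$, and $\tilde{\mathcal O}$ suppresses constants and polylogarithmic factors.

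### 2.1 RELATED WORK

Table 1: What each proof of Eq. (3) uses, counting imported results.

| Task | Original proof | This proof |
|---|---|---|
| Client drift | Recursion for the spread of the local iterates | Not needed |
| Progress of FedAvg | Perturbed-iterate recursion for the mean iterate | Lemma 1 on each client, then a completed square |
| Progress of ASG | Lyapunov function certified by a matrix inequality | Lemma 1 again |
| Factor $\kappa/R^2$ | Entirely from FedAvg | $1/R$ from FedAvg and $\kappa/R$ from Eq. (4) |

**FedAvg.** The standard analysis treats the mean of the local iterates as a perturbed run of SGD on $F$ and bounds the perturbation by the client drift (Stich, 2018; Woodworth et al., 2020; Gorbunov et al., 2020). For general convex objectives satisfying Eq. (2), Patel et al. (2026) obtain a heterogeneity term $\zeta B/\sqrt R$, where $B$ is the initial distance to a minimizer. Our term $\zeta^2/(\mu R)$ is its strongly convex counterpart, so a heterogeneity term free of $\beta$ is not new in itself.

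**Endpoint analyses.** The closest technique to ours is that of Tovmasyan et al. (2026), who study SCAFFOLD under Hessian similarity, following the analysis of DANE+ by Jiang et al. (2024). They apply a gradient descent bound at each client's last iterate and use the spread of these iterates to absorb the similarity error. Steps 1 and 2 of App. C use the same mechanism for uncorrected local steps under Eq. (2). A similar completed square is familiar from stochastic proximal point methods (Asi & Duchi, 2019).

**Accelerated SGD.** Lemma 1 is the classical gradient-step inequality (Nesterov, 2004; Beck & Teboulle, 2009) with a noise term. Deriving acceleration by applying it at a convex combination of the iterate and the minimizer is also classical; see Chambolle & Pock (2016). App. D is that argument with the noise carried along.

**Chained algorithms.** A revised version of the original paper was published as FedChain (Hou et al., 2022). Under full participation and for large $K$, it proves the rate $\tilde{\mathcal O}(\min\{\Delta,\zeta^2/\mu\}\exp(-R/\sqrt\kappa))$. It replaces the average in Eq. (2) by a maximum over clients and adds a selection step between the stages. Its prefactor $\zeta^2/\mu$ exceeds that of Eq. (3) when $R>\sqrt\kappa$. It is thus a different theorem under a stronger assumption. Our argument also yields its rate under Eq. (2) alone (Remark 2).

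## 3 TWO-STAGE FEDERATED MINIMIZATION

Let $\tilde\nabla F_i(x)$ denote a fresh stochastic gradient of $F_i$ at $x$. The algorithm FedAvg → ASG takes an initial point $x^{(0)}$ and two stepsizes $\eta$ and $\alpha$.

**Local updates:** In round $r=0,\dots,R-1$ of the first stage, client $i$ sets $x^{(r)}_{i,0}=x^{(r)}$ and computes

$$x^{(r)}_{i,k}=x^{(r)}_{i,k-1}-\eta\tilde\nabla F_i\big(x^{(r)}_{i,k-1}\big),\qquad k=1,\dots,K.$$

**Global round update:** Write $\bar x^{(r)}_k=\frac1N\sum_i x^{(r)}_{i,k}$. The next round starts from $x^{(r+1)}=\bar x^{(r)}_K$.

**Stage update:** With $\rho=1-\eta\mu$, the first stage returns the weighted average

$$\hat x=\frac1W\sum_{r=0}^{R-1}\sum_{k=1}^K\rho^{-(rK+k)}\,\bar x^{(r)}_k,\qquad W=\sum_{t=1}^{KR}\rho^{-t}.\tag{5}$$

**Accelerated stage:** Let $\theta=\sqrt{\alpha\mu}$ and $z_{-1}=z_0=\hat x$. For $r=0,\dots,R-1$, set

$$y_r=z_r+\frac{1-\theta}{1+\theta}(z_r-z_{r-1}),\qquad z_{r+1}=y_r-\alpha g_r,\tag{6}$$

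where $g_r$ is the mean of $NK$ stochastic gradients at $y_r$, with $K$ from each client. The final output is $z_R$.

### 3.1 THE TWO-STAGE RATE

**Intuition:** A run of local steps obeys the same kind of inequality as one gradient step, with the stepsize replaced by a number $\tau\le\eta K$. That inequality bounds the client's loss together with its squared distance to any comparison point. Averaging the clients' models can raise the loss above the mean local loss, but by at most $\zeta D$, where $D^2$ is the variance of the models. Averaging also lowers the mean squared distance by exactly $D^2$. The net cost is at most

$$2\tau\zeta D-D^2\le\tau^2\zeta^2,$$

whatever the value of $D$. This is why the drift never has to be estimated.

**Theorem 1** (Informal version of Thm. 2). *For large enough $K$, FedAvg → ASG with $\eta=\tilde{\mathcal O}(1/(\mu KR))$ and $\alpha=\min\{1/\beta,\tilde{\mathcal O}(1/(\mu R^2))\}$ satisfies*

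$$\mathbb EF(z_R)-F(x^*)\le\tilde{\mathcal O}\Big(\frac{\beta\zeta^2}{\mu^2R^2}\exp\Big(-\frac R{\sqrt\kappa}\Big)+\frac{\sigma^2}{\mu NKR}\Big).$$

(Proof in App. B.) This implies Eq. (3). The conditions on $K$ are $K\ge\sigma^2/\zeta^2$ and, up to a logarithm, $K\gtrsim\kappa/R$. The original proof needs the same two conditions to absorb the remaining terms of its FedAvg bound.

## 4 CONCLUSION

The rate of FedAvg → ASG follows from one gradient-step inequality and one completed square, once the contraction factor of ASG is kept to second order. We have treated the main theorem of the original paper. Its variants with control variates or with more than two stages are not addressed here.

## A TECHNICALITIES

### A.1 ASSUMPTIONS

**Assumption 1.** *Every $F_i$ is $\mu$-strongly convex and $\beta$-smooth, with $\mu>0$. In particular, for all $x,y$,*

$$\frac\mu2\|y-x\|^2\le F_i(y)-F_i(x)-\langle\nabla F_i(x),y-x\rangle\le\frac\beta2\|y-x\|^2.$$

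**Assumption 2.** *Eq. (2) holds with some $\zeta>0$.* (For identical clients, see Remark 1.)

**Assumption 3.** *Each stochastic gradient uses an independent sample, and satisfies $\mathbb E\tilde\nabla F_i(x)=\nabla F_i(x)$ and $\mathbb E\|\tilde\nabla F_i(x)-\nabla F_i(x)\|^2\le\sigma^2$.*

**Assumption 4.** *$F(x^{(0)})-F(x^*)\le\Delta$.*

In all proofs we translate so that $x^*=0$ and $F(x^*)=0$. Strong convexity of $F$ then gives $\frac\mu2\|x\|^2\le F(x)$ and

$$F(\lambda x)+\frac\mu2\lambda(1-\lambda)\|x\|^2\le\lambda F(x)\qquad(0\le\lambda\le1).\tag{7}$$

### A.2 ONE GRADIENT STEP

**Lemma 1.** *Let $f$ be $\mu$-strongly convex and $\beta$-smooth, and let $0<\eta\le1/\beta$. Fix points $y$ and $u$. Let $y^+=y-\eta g$, where $\mathbb Eg=\nabla f(y)$ and $\mathbb E\|g-\nabla f(y)\|^2\le s^2$. Then*

$$\mathbb Ef(y^+)\le f(y)+\tfrac12\beta\eta^2s^2,\tag{8}$$

$$\mathbb E\big[\|y^+-u\|^2+2\eta\,(f(y^+)-f(u))\big]\le(1-\eta\mu)\|y-u\|^2+2\eta^2s^2.\tag{9}$$

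*Proof.* We have $\mathbb E\|g\|^2\le\|\nabla f(y)\|^2+s^2$. Smoothness and $\beta\eta\le1$ give

$$\mathbb Ef(y^+)\le f(y)-\tfrac\eta2\|\nabla f(y)\|^2+\tfrac12\beta\eta^2s^2,$$

which implies Eq. (8). Expanding the square and using $\langle\nabla f(y),y-u\rangle\ge f(y)-f(u)+\frac\mu2\|y-u\|^2$ gives

$$\mathbb E\|y^+-u\|^2\le(1-\eta\mu)\|y-u\|^2-2\eta(f(y)-f(u))+\eta^2\|\nabla f(y)\|^2+\eta^2s^2.$$

Adding $2\eta$ times the first display to the second gives Eq. (9). □

## B PROOF OF THM. 1

**Theorem 2** (Formal version of Thm. 1). *Suppose Assumptions 1–4 hold and $R\ge1$. Take any $L\ge\log(e+\mu R\Delta/\zeta^2)$ and any $K\ge\max\{4\kappa L/R,\ \sigma^2/\zeta^2\}$. Define*

$$\Delta_1=\frac{\zeta^2}{\mu}\Big(\frac{7L}R+\frac{\kappa L^2}{R^2}\Big),\qquad M=\log\Big(e+\frac{\mu NKR\Delta_1}{\sigma^2}\Big).$$

*Then FedAvg → ASG with $\eta=L/(\mu KR)$ and $\alpha=\min\{1/\beta,\ M^2/(\mu R^2)\}$ satisfies*

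$$\mathbb EF(z_R)-F(x^*)\le16L^2\,\frac{\beta\zeta^2}{\mu^2R^2}\exp\Big(-\frac R{\sqrt\kappa}\Big)+\frac{(M+2)\sigma^2}{\mu NKR}.$$

*If $\sigma=0$, take $\alpha=1/\beta$ and omit the last term.*

*Proof.* We combine Thms. 3 and 4 below. The conditions on $K$ give $\eta\le1/(4\beta)$ and $\sigma^2\le K\zeta^2$. Also $L\ge1$ and $e^L-1\ge\mu R\Delta/\zeta^2$. Hence Thm. 3 yields

$$\mathbb EF(\hat x)\le\frac{4L\zeta^2}{\mu R}+\eta K\zeta^2(3+\beta\eta K)=\Delta_1.$$

In the second stage $\theta=\min\{1/\sqrt\kappa,\ M/R\}$, so $(1-\theta)^R\le(1-1/\sqrt\kappa)^R+e^{-M}$. Thm. 4 then yields

$$\mathbb EF(z_R)\le2\Delta_1\Big(1-\frac1{\sqrt\kappa}\Big)^R+\frac{(M+2)\sigma^2}{\mu NKR}.\tag{10}$$

Finally, $1-t\le e^{-t-t^2/2}$ on $[0,1]$, and $e^{-s/2}\le\min\{1,1/s\}$ for $s>0$. Taking $t=1/\sqrt\kappa$ and $s=R/\kappa$ proves Eq. (4). The theorem follows because $\Delta_1\min\{1,\kappa/R\}\le8L^2\beta\zeta^2/(\mu^2R^2)$. □

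## C THE FEDAVG STAGE

**Theorem 3.** *Under Assumptions 1–4, for $0<\eta\le1/(4\beta)$ and all $K,R\ge1$,*

$$\mathbb EF(\hat x)-F(x^*)\le\frac{2(1+\eta\mu K)\Delta}{e^{\eta\mu KR}-1}+\eta K\zeta^2+\eta\sigma^2(2+\beta\eta K).$$

*Proof.* Put

$$\varepsilon=\eta\sigma^2\big(1+\tfrac12\beta\eta K\big),\qquad\delta=\varepsilon+\tfrac12\eta K\zeta^2,\qquad\tau_k=\frac{1-\rho^k}\mu.$$

Then $\tau_0=0$ and $\tau_{k+1}=\eta+\rho\tau_k$, so $\tau_k\le\eta K$ for $k\le K$. In Steps 1 and 2 we fix a round and drop its index. We condition on the history before that round, which determines its starting point $x$, and let $u$ be any point determined by that history.

**Step 1: one client.** For client $i$, let

$$P_k=\mathbb E\big[\|x_{i,k}-u\|^2+2\tau_k\big(F_i(x_{i,k})-F_i(u)-\varepsilon\big)\big].$$

Apply Lemma 1 to $F_i$ at $y=x_{i,k}$, and add $2\rho\tau_k$ times Eq. (8) to Eq. (9). The noise terms total $2\eta^2\sigma^2+\rho\tau_k\beta\eta^2\sigma^2\le2\eta\varepsilon$, so $P_{k+1}\le\rho P_k$. Therefore $P_k\le\rho^k\|x-u\|^2$ for $k\le K$.

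**Step 2: averaging.** Let $e_i=x_{i,k}-\bar x_k$ and $h_i=\nabla F_i(\bar x_k)-\nabla F(\bar x_k)$. Since $\sum_ie_i=0$ and each $F_i$ is convex,

$$\frac1N\sum_i\big[\|x_{i,k}-u\|^2+2\tau_kF_i(x_{i,k})\big]\ge\|\bar x_k-u\|^2+2\tau_kF(\bar x_k)+\frac1N\sum_i\big[\|e_i\|^2+2\tau_k\langle h_i,e_i\rangle\big].$$

The last bracket equals $\|e_i+\tau_kh_i\|^2-\tau_k^2\|h_i\|^2$. By Eq. (2), its average is at least $-\tau_k^2\zeta^2\ge-\tau_k\eta K\zeta^2$. Averaging the conclusion of Step 1 over the clients therefore gives, for $1\le k\le K$,

$$\mathbb E\big[\|\bar x_k-u\|^2+2\tau_k\big(F(\bar x_k)-F(u)-\delta\big)\big]\le\rho^k\|x-u\|^2.\tag{11}$$

**Step 3: summing.** Let $q=\rho^K$, $d_r=\mathbb E\|x^{(r)}\|^2$ and $b_r=\mathbb EF(x^{(r)})-\delta$. With $u=0$ and $k=K$, Eq. (11) gives $d_{r+1}+2\tau_Kb_{r+1}\le qd_r$. Multiply by $q^{-(r+1)}$ and telescope over $0\le r\le R-2$. Since $b_0\le\Delta$ and $\frac\mu2d_0\le\Delta$,

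$$\sum_{r=0}^{R-1}q^{-r}b_r\le b_0+\frac{d_0}{2\tau_K}\le\frac{2\Delta}{1-q}.\tag{12}$$

For the iterates inside a round, take $u=\lambda x$ with $\lambda=\rho^k$ in Eq. (11). Drop the squared distance on the left and divide by $2\tau_k=2(1-\lambda)/\mu$. By Eq. (7),

$$\mathbb E[F(\bar x_k)\mid x]-\delta\le F(\lambda x)+\frac\mu2\lambda(1-\lambda)\|x\|^2\le\lambda F(x).$$

Taking expectations and using $\lambda\le1$ gives $\mathbb EF(\bar x^{(r)}_k)-2\delta\le\rho^kb_r$. Jensen's inequality applied to Eq. (5), followed by Eq. (12), now gives

$$\mathbb EF(\hat x)-2\delta\le\frac KW\sum_{r=0}^{R-1}q^{-r}b_r\le\frac{2K\Delta}{W(1-q)}.$$

To finish, use

$$W=\frac{\rho^{-KR}-1}{\eta\mu}\ge\frac{e^{\eta\mu KR}-1}{\eta\mu},\qquad1-q\ge1-e^{-\eta\mu K}\ge\frac{\eta\mu K}{1+\eta\mu K}.\qquad\square$$

## D THE ASG STAGE

**Theorem 4.** *Under Assumptions 1 and 3, for $0<\alpha\le1/\beta$ and $\theta=\sqrt{\alpha\mu}$, the iteration in Eq. (6) with $z_{-1}=z_0$ satisfies*

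$$\mathbb EF(z_R)-F(x^*)\le2(1-\theta)^R\big(\mathbb EF(z_0)-F(x^*)\big)+\frac{\theta\sigma^2}{\mu NK}.$$

*Proof.* Define $v_r$ by $\theta v_r=z_r-(1-\theta)z_{r-1}$, and let $V_r=F(z_r)+\frac\mu2\|v_r\|^2$. Then $v_0=z_0$, so $V_0\le2F(z_0)$. Eq. (6) says that $y_r=(z_r+\theta v_r)/(1+\theta)$. For $u=(1-\theta)z_r$ we thus have

$$z_{r+1}-u=\theta v_{r+1},\qquad y_r-u=\theta\cdot\frac{\theta z_r+v_r}{1+\theta}.$$

Condition on the history before round $r$. Apply Eq. (9) to $F$ with stepsize $\alpha$ and $s^2=\sigma^2/(NK)$, and divide by $2\alpha=2\theta^2/\mu$:

$$\begin{aligned}
\mathbb EV_{r+1}&\le F(u)+\frac\mu2(1-\theta^2)\Big\|\frac{\theta z_r+v_r}{1+\theta}\Big\|^2+\alpha s^2\\
&\le F(u)+\frac\mu2(1-\theta)\big(\theta\|z_r\|^2+\|v_r\|^2\big)+\alpha s^2\\
&\le(1-\theta)V_r+\alpha s^2.
\end{aligned}$$

The second line uses convexity of $\|\cdot\|^2$, and the third uses Eq. (7) with $\lambda=1-\theta$. Take full expectations and iterate. The noise terms sum to at most $\alpha s^2/\theta=\theta s^2/\mu$, and $F(z_R)\le V_R$. □

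This completes the proof of Thm. 2.

## E DISCUSSION: RELATION TO THE ORIGINAL STATEMENT

Thm. 2 reads Theorem 5 of the original paper as that paper's own proof does.

- **Rounds.** The original statement gives each stage $R/2$ rounds and suppresses the resulting constant in the exponent. Its proof gives each stage $R$ rounds and obtains $\exp(-R/\sqrt\kappa)$. We obtain that same exponent from the same number of rounds.
- **Weights.** The original paper specifies the weighted average of Gorbunov et al. (2020), whose weights increase with time, but prints the exponent without its minus sign. Eq. (5) uses the increasing weights.
- **Stepsizes.** The original statement gives the stepsizes with logarithms suppressed, and our $\alpha$ is its $K\eta_g$. The logarithm $\Phi$ in its first stage grows with $K$, so $L=\Phi$ is admissible in Thm. 2 for large $K$. In the second stage we square the logarithm, as the derivation of its Eq. (39) also requires.

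**Remark 1** (Identical clients). If the left side of Eq. (2) vanishes and $\sigma>0$, apply Thm. 2 with $\zeta^2=\sigma^2/K$. The first term becomes $\tilde{\mathcal O}(\beta\sigma^2/(\mu^2KR^2))\exp(-R/\sqrt\kappa)$, which is also what the original proof leaves in this case. Once $\log K\ge\kappa N$, this term is $\tilde{\mathcal O}(\sigma^2/(\mu NKR))$. If $\sigma=0$ as well, Eq. (3) is zero and can only be read as a limit as $K\to\infty$. That limit follows by letting $\zeta\downarrow0$ in Thm. 2.

**Remark 2** (More local steps). Suppose also that $K\ge\kappa\sigma^2/\zeta^2$. Then Thm. 3 gives

$$\mathbb EF(\hat x)-F(x^*)\le\frac{L\zeta^2}{\mu R}\Big(7+\frac LR\Big)\le\frac{8L^2\zeta^2}{\mu R}.$$

Using this value as $\Delta_1$ in $M$ and in Eq. (10), and applying Eq. (4), we get

$$\mathbb EF(z_R)-F(x^*)\le\tilde{\mathcal O}\Big(\frac{\zeta^2}\mu\min\Big\{\frac1R,\frac\kappa{R^2}\Big\}\exp\Big(-\frac R{\sqrt\kappa}\Big)+\frac{\sigma^2}{\mu NKR}\Big).$$

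When $\Delta<\zeta^2/\mu$, one can instead start ASG at $x^{(0)}$ and take $\Delta_1=\Delta$. Together these two bounds give the strongly convex, full-participation rate of Hou et al. (2022) under Eq. (2).
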